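# A Sharp Sard Theorem for Generalized Mixed Quasi-variational Inequalities and Its Applications to Degree Theory

Claude

*Autonomous unpublished manuscript*

**Abstract** The degree of a generalized mixed quasi-variational inequality is defined only if no solution lies on the boundary of the domain. We determine when this holds for almost every translation of the data. Suppose that the operator is single-valued and locally Lipschitz, the boundary is $C^2$, and the support function of the constraint mapping has Hölder smoothness $s\in\,]0,2[$ in the state variable. Then the degree of every such problem in $\mathbb R^n$ is defined almost everywhere if and only if $s\ge 2/3$ for $n=2$, or $s\ge 2-2/(n-1)$ for $n\ge3$. In particular, Lipschitz constraint mappings suffice exactly when $n\le3$. This follows from a sharp almost-everywhere bound on the Hausdorff dimension of solution sets. The upper bound also covers set-valued operators with rectifiable graphs.

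**Keywords** Degree theory · Sard theorem · Generalized $f$-projection operator · Quasi-variational inequality · Hausdorff dimension

**Mathematics Subject Classification** 49J40 · 47H11 · 90C31 · 28A78

## 1 Introduction

Degree theory is a standard route to existence and stability results for variational inequalities. Facchinei and Pang [1] use it for variational and quasi-variational inequalities, and Kien et al. [2] treat set-valued operators. Wang, Xiao and Chen [3] use the generalized $f$-projection of Wu and Huang [4] to construct a degree for the generalized mixed quasi-variational inequality (GMQVI), in which a convex function and a moving constraint set occur together. Their degree requires that no solution lie on the boundary of the domain. Their stability theorem requires an isolated solution of nonzero index.

For a Lipschitz equation, the area formula shows that almost every right-hand side gives isolated solutions, none of which lies on a prescribed smooth boundary. The same argument applies to a variational inequality with a Lipschitz operator and a fixed convex set. Much finer generic properties are known for smooth data [5,6] and semialgebraic data [7]. We ask whether the hypotheses of [3] are generic when the constraint set moves.

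The difficulty is that the projection onto a Lipschitz moving convex set is in general only $1/2$-Hölder continuous [8]. The degree of Hölder mappings has been studied by Olbermann [9] and by De Lellis and Inauen [10]. It is defined almost everywhere on a smooth domain if the Hölder exponents of the $n$ components add up to more than $n-1$ [10, Lemma 2.3]. With all exponents equal to $1/2$, this fails for every $n\ge2$. The usual covering argument likewise gives only the bound $n/2$ for the dimension of almost every solution set.

We show that a GMQVI whose constraint mapping has smoothness $s\in\,]0,2[$ behaves like a system of

$$\kappa=\min\{s,1\}+\frac{(n-1)s}{2}$$

equations. For a locally Lipschitz operator and almost every perturbation, the solution set misses a given $k$-dimensional $C^2$ manifold if $k\le\kappa$. Otherwise it meets the manifold in a set of zero $(k-\kappa)$-dimensional measure. The exponent is optimal. For Lipschitz constraint mappings, the sharp bound on the dimension of the solution set is therefore $(n-1)/2$, and the degree is always defined almost everywhere exactly when $n\le3$. We know of no earlier determination of this exponent or threshold.

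Section 2 collects notation and known facts. Section 3 proves the Sard theorem and its sharpness. Section 4 applies them to the degree and to the stability of solutions that need not be isolated.

## 2 Preliminaries

We fix $n\ge2$ and $0<s<2$, put $\bar s=\min\{s,1\}$, and define $\kappa$ as above. Note that $\kappa<n$. We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for outer Lebesgue measure and $N_A$ for the normal cone.

Let $f:\mathbb R^n\to\mathbb R$ be convex, let $K:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty, closed and convex values, and let $F:\mathbb R^n\rightrightarrows\mathbb R^n$. The GMQVI with data $(F,f,K)$ asks for $x\in K(x)$ and $u\in F(x)$ with

$$\langle u,y-x\rangle+f(y)-f(x)\ge0\quad\text{for all }y\in K(x).$$

For $a,q\in\mathbb R^n$, let $\mathrm P(a,q)$ be the GMQVI with data $(F-q,\ f(\cdot-a),\ K+a)$, and let $S(a,q)$ be its set of solutions $x$. It is necessary to translate $f$ as well. Otherwise, for $F(x)=x$, $f(x)=|x_1|$ and $K\equiv\mathbb R^n$, the solution would lie on the hyperplane $x_1=0$ whenever $|q_1|<1$.

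For a nonempty, closed and convex set $A$, the generalized $f$-projection $\Pi^f_A(z)$ is the minimizer of $f(y)+\frac12\|y-z\|^2$ over $y\in A$.

**Lemma 2.1** [3,4,11]

1. *$y=\Pi_A^f(z)$ if and only if $y\in A$ and $z-y-p\in\partial f(y)$ for some $p\in N_A(y)$.*
2. *$\Pi_A^f$ is nonexpansive. The minimal value is continuously differentiable in $z$, with gradient $z-\Pi_A^f(z)$.*
3. *If $A_j\to A$ in the Painlevé–Kuratowski sense and $z_j\to z$, then $\Pi^f_{A_j}(z_j)\to\Pi^f_A(z)$.*

Consequently, $x\in S(a,q)$ if and only if

$$x-\Pi^f_{K(x)}(x-u+w)=a\quad\text{for some }u\in F(x),\qquad\text{where }w=q-a.\tag{1}$$

Suppose that $F$ is single-valued and that $F$ and $K$ are continuous. The degree of [3] on a bounded open set $\Omega$ is then the Brouwer degree at $0$ of the natural map $x\mapsto x-\Pi^f_{K(x)}(x-F(x))$. It is *defined* if no solution lies on $\partial\Omega$. The *index* of an isolated solution is the degree on a small ball around it.

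For a function $g$ and $s\le1$, let $[g]_s$ be its Hölder seminorm of exponent $s$. For $1<s<2$, put $[g]_s=\sup\|\nabla g\|+[\nabla g]_{s-1}$.

**Definition 2.1** Let $\sigma(x,p)=\sup_{y\in K(x)}\langle p,y\rangle$. The mapping $K$ is *$s$-smooth* if for every ball there is a constant $L$ such that, on this ball and for each unit vector $p$, either $\sigma(\cdot,p)\equiv+\infty$, or $\sigma(\cdot,p)$ is finite and $[\sigma(\cdot,p)]_s\le L$.

For $s\le1$, this means that $K$ is locally $s$-Hölder continuous in the Hausdorff distance. Every $s$-smooth mapping is locally $\bar s$-Hölder continuous in that distance.

**Definition 2.2** Let $k\ge1$ be an integer. A *chart* is a pair of locally Lipschitz mappings $\gamma,u:\mathbb R^k\to\mathbb R^n$, where $\gamma$ is required to be $C^2$ if $s>1$. We call $F$ *$k$-rectifiable over* $E\subset\mathbb R^n$ if $\operatorname{gph}F\cap(E\times\mathbb R^n)$ is covered by the images of $[0,1]^k$ under countably many charts.

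A locally Lipschitz single-valued mapping is $k$-rectifiable over every countable union of $k$-dimensional $C^2$ submanifolds. By stratification, the condition also holds if $\operatorname{gph}F\cap(E\times\mathbb R^n)$ is semialgebraic of dimension at most $k$. If $s\le1$, Minty's parametrization [12] shows that the sum of a monotone set-valued operator and a locally Lipschitz mapping is $n$-rectifiable over $\mathbb R^n$.

For $\beta>0$, the Hausdorff content $\mathcal H^\beta_\infty(A)$ is the infimum of $\sum_i(\operatorname{diam}A_i)^\beta$ over countable covers of $A$. It has the same null sets as the Hausdorff measure $\mathcal H^\beta$. We put $\mathcal H^0_\infty(A)=1$ for $A\ne\emptyset$ and $\mathcal H^0_\infty(\emptyset)=0$.

We shall use the mass distribution principle [13]: if a probability measure on $A$ gives mass at most $C(\operatorname{diam}U)^\beta$ to every sufficiently small set $U$, then $\dim_HA\ge\beta$.

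**Lemma 2.2** *Let $A$ be closed and convex, let $B$ be a closed ball of radius $r$, and let $0<\eta\le r$. The points of $B$ within distance $\eta$ of $\partial A$ form a set of measure at most $C_n\eta r^{n-1}$.*

*Proof* These points are within distance $\eta$ of the boundary of $A'=A\cap3B$, where $3B$ is the concentric ball of radius $3r$. The inner and outer parallel bodies of $A'$ at distances at most $\eta$ are convex subsets of $4B$. Their surface areas are therefore at most that of $4B$. Apply the coarea formula to the distance from $\partial A'$. □

## 3 A Sard Theorem for the Generalized Mixed Quasi-variational Inequality

We first prove the upper bound. Let $K$ be $s$-smooth. Fix a chart $(\gamma,u)$ and a ball $W\subset\mathbb R^n$. Put $I=[0,1]^k$, $K_t=K(\gamma(t))$ and

$$R(t,z)=\Pi^f_{K_t}(z),\qquad y_w(t)=R\big(t,\gamma(t)-u(t)+w\big),\qquad \Phi_w(t)=\gamma(t)-y_w(t).$$

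By (1), we have to estimate the level sets of $\Phi_w$. Let $\beta=\max\{k-\kappa,0\}$. Using the upper integral, define an outer measure on $I$ by

$$\mu_w(Z)=\int^*_{\mathbb R^n}\mathcal H^\beta_\infty\big(Z\cap\Phi_w^{-1}(a)\big)\,da.$$

Constants denoted by $C$ are uniform for $w\in W$ and for $(t,z)$ in bounded sets.

For each $(t,z)$, put $y=R(t,z)$ and choose $p\in N_{K_t}(y)$ with $z-y-p\in\partial f(y)$. Since $R$ is continuous and $\partial f$ is locally bounded, $p$ is locally bounded. Let $\xi=\xi(t,z)$ be the gradient of $\sigma(\gamma(\cdot),p)$ at $t$ if $s>1$, and let $\xi=0$ otherwise. We have $\sigma(\gamma(t),p)=\langle p,y\rangle<\infty$. Hence Definition 2.1 gives $\|\xi\|\le C$ and

$$\langle p,y'-y\rangle\le\langle\xi,t'-t\rangle+C\|t'-t\|^s\quad\text{for all }y'\in K_{t'}.\tag{2}$$

**Lemma 3.1** *Let $0<\delta\le1$ and $\theta\delta^{s/2}\ge\delta^{\bar s}$. If $D\subset I$ satisfies $\operatorname{diam}D\le\delta$ and $\operatorname{diam}y_w(D)\le\theta\delta^{s/2}$, then $\mu_w(D)\le C\theta^{n-1}\delta^k$.*

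*Proof* Put $r=\theta\delta^{s/2}$ and fix $t_0\in D$. Let $D_0$ be the set of $t\in D$ with $y_w(t)\in\operatorname{int}K_t$. On $D_0$ we have $y_w(t)=\Pi^f_{\mathbb R^n}(\gamma(t)-u(t)+w)$, which is Lipschitz in $t$. Thus $|\Phi_w(D_0)|\le C\delta^n\le C\delta^{\bar s}r^{n-1}$.

Let $t\in D\setminus D_0$ and $y=y_w(t)\in\partial K_t$. We claim that $\operatorname{dist}(y,\partial K_{t_0})\le C\delta^{\bar s}$. If $y\notin K_{t_0}$, this follows from the Hölder continuity of $K$. If $y\in K_{t_0}$, take a unit vector $\nu\in N_{K_t}(y)$. Then $\sigma(\gamma(t_0),\nu)\le\langle\nu,y\rangle+C\delta^{\bar s}$, so the ray $y+\mathbb R_+\nu$ leaves $K_{t_0}$ within distance $C\delta^{\bar s}$.

It follows that $\gamma(t_0)-\Phi_w(t)$ lies within $C\delta^{\bar s}$ of $\partial K_{t_0}$ and within $Cr$ of $y_w(t_0)$. By Lemma 2.2,

$$|\Phi_w(D)|\le C\delta^{\bar s}r^{n-1}=C\theta^{n-1}\delta^\kappa.$$

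The integrand defining $\mu_w(D)$ is at most $\delta^\beta$ and vanishes outside $\Phi_w(D)$. Since $\beta+\kappa\ge k$, the assertion follows. □

For $s>1$ we have no pointwise $s/2$-Hölder estimate for $y_w$. An adaptation of Minty's change of variables [12] replaces it.

**Lemma 3.2** *For every measurable $Z\subset I$ and every $w\in W$, one has $\mu_w(Z)\le C|Z|$.*

*Proof* For $t\in I$, put $z=\gamma(t)-u(t)+w$, and let $y,p,\xi$ be as above. Primes denote the same objects at $t'\in I$. Monotonicity of $\partial f$ gives

$$\|y-y'\|^2\le\langle z-z',y-y'\rangle+\langle p,y'-y\rangle+\langle p',y-y'\rangle.$$

Apply (2) twice and use $\|z-z'\|^2\le C\|t-t'\|^s$. We obtain

$$\tfrac12\|y-y'\|^2+\langle\xi-\xi',t-t'\rangle\le C\|t-t'\|^s.\tag{3}$$

Let $Q\subset I$ be a cube, and put $T(t)=t-\delta^{2-s}\xi$. Since $\xi$ is bounded and $s<2$, the set $T(Q)$ lies in the concentric double of $Q$ for small $\delta$. Hence $Q$ is a union of at most $C|Q|\delta^{-k}$ sets $D$ with $\operatorname{diam}T(D)\le\delta$.

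For $t,t'$ in one such set, write $\|t-t'\|=\lambda\delta$. Then

$$\delta^{2-s}\langle\xi-\xi',t-t'\rangle=\|t-t'\|^2-\langle T(t)-T(t'),t-t'\rangle\ge(\lambda^2-\lambda)\delta^2.$$

Together with (3), this gives

$$\tfrac12\delta^{-s}\|y-y'\|^2\le C\lambda^s+\lambda-\lambda^2.$$

The right-hand side is bounded above and is negative for large $\lambda$. Therefore $\operatorname{diam}D\le C\delta$ and $\operatorname{diam}y_w(D)\le C\delta^{s/2}$. Lemma 3.1 yields $\mu_w(D)\le C\delta^k$, and so $\mu_w(Q)\le C|Q|$. Finally, cover $Z$ by countably many cubes in $I$ whose total volume is arbitrarily close to $|Z|$. □

The next lemma settles the critical exponent. It uses the fact that $R(t,\cdot)$ is a gradient.

**Lemma 3.3** *As $\tau\to0$ in $\mathbb R^k$,*

$$\int_W\int_I\|y_w(t+\tau)-y_w(t)\|\,dt\,dw=o(\|\tau\|^{s/2}).$$

*Proof* Write $\Delta_\tau g(t)=g(t+\tau)-g(t)$ and $\Delta^2_\tau g(t)=g(t+\tau)-2g(t)+g(t-\tau)$. Since $R$ is nonexpansive in $z$ and $\gamma-u$ is locally Lipschitz, it suffices to prove

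$$\|\Delta_\tau R\|_{L^1(B)}=o(\|\tau\|^{s/2})\tag{4}$$

for every ball $B\subset\mathbb R^k\times\mathbb R^n$.

Let $e(t,z)=\min_{y\in K_t}\{f(y)+\frac12\|y-z\|^2\}$, so that $\nabla_ze=z-R$. The point $y=R(t,z)$ minimizes $f+\frac12\|\cdot-z\|^2+\langle p,\cdot\rangle$ over $\mathbb R^n$. With $y'=R(t',z)$, inequality (2) therefore gives

$$e(t',z)-e(t,z)\ge\langle p,y-y'\rangle\ge-\langle\xi,t'-t\rangle-C\|t'-t\|^s.$$

Hence $\Delta_\tau^2e\ge-C\|\tau\|^s$ on bounded sets. For a smooth, compactly supported $\chi\ge0$, we also have $\int\chi\,\Delta^2_\tau e=\int e\,\Delta^2_\tau\chi=O(\|\tau\|^2)$. These two estimates imply $\|\Delta_\tau^2e\|_{L^1(B)}\le C\|\tau\|^s$ for every ball $B$.

Let $R_\rho$ be the convolution of $R$ in $z$ with an even mollifier of radius $\rho\le1$. Moving the derivative from $e$ to the mollifier gives

$$\|\Delta_\tau^2R_\rho\|_{L^1(B)}\le C\|\tau\|^s/\rho.$$

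Moreover, $\|R-R_\rho\|/\rho\le1$. Since the mollifier is even, this quotient tends to zero wherever $R(t,\cdot)$ is differentiable. Rademacher's theorem and dominated convergence show that $R-R_\rho$ is $o(\rho)$ in $L^1$ on every ball. Take $\rho=M\|\tau\|^{s/2}$, let $\tau\to0$, and then let $M\to\infty$. We get

$$\|\Delta_\tau^2R\|_{L^1(B)}=o(\|\tau\|^{s/2})\quad\text{for every ball }B.$$

We finish with Marchaud's classical passage from second to first differences. Put $\omega(r)=r^{-s/2}\sup_{\|\tau\|=r}\|\Delta_\tau R\|_{L^1(B)}$. The identity $2\Delta_\tau R(t)=\Delta_{2\tau}R(t)-\Delta^2_\tau R(t+\tau)$ gives

$$\omega(r)\le2^{s/2-1}\omega(2r)+o(1).$$

Here $2^{s/2-1}<1$, and $\omega$ is bounded on compact subsets of $]0,\infty[$. Iteration shows that $\omega(r)\to0$ as $r\to0$, which is (4). □

**Theorem 3.1** *Let $f$ be convex, let $K$ be $s$-smooth, and let $F$ be $k$-rectifiable over $E$. For almost every $(a,q)\in\mathbb R^{2n}$, the following assertions hold:*

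1. *If $k\le\kappa$, then $S(a,q)\cap E=\emptyset$.*
2. *If $k>\kappa$, then $\mathcal H^{k-\kappa}(S(a,q)\cap E)=0$.*

*Proof* Fix a chart, a ball $W$ and $\theta>0$. Divide $I$ into congruent cubes $Q$ of diameter $\delta\le1$, so small that $\theta\delta^{s/2}\ge\delta^{\bar s}$. Given $w$, choose $t_Q\in Q$ minimizing $\int_Q\|y_w(t)-y_w(t_Q)\|\,dt$, and set

$$D_Q=\{t\in Q:\|y_w(t)-y_w(t_Q)\|\le\tfrac12\theta\delta^{s/2}\}.$$

Apply Lemma 3.1 to $D_Q$ and Lemma 3.2 to $Q\setminus D_Q$. By Chebyshev's inequality and the choice of $t_Q$,

$$\mu_w(I)\le C\theta^{n-1}+\frac{C}{\theta\,\delta^{k+s/2}}\int_{\|\tau\|\le\delta}\int_I\|y_w(t+\tau)-y_w(t)\|\,dt\,d\tau.\tag{5}$$

The compact sets $I\cap\Phi_w^{-1}(a)$ depend upper semicontinuously on $(a,w)$. Their content is therefore an upper semicontinuous, hence measurable, function of $(a,w)$.

Integrate (5) over $W$, let $\delta\to0$ using Lemma 3.3, and then let $\theta\to0$. It follows that $\mathcal H^\beta_\infty(I\cap\Phi_w^{-1}(a))=0$ for almost every $(a,w)\in\mathbb R^n\times W$.

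The Lipschitz mapping $\gamma|_I$ preserves null sets of $\mathcal H^\beta_\infty$, and the substitution $w=q-a$ preserves Lebesgue measure. By (1), a countable union over charts and balls proves the theorem. □

**Remark 3.1** The case $n=3$, $s=1$, $k=2$ is critical, since $\kappa=2$. It cannot be settled by counting Hölder exponents. The product of a Peano curve and an interval has exponents $(\frac12,\frac12,1)$ and maps a square onto a cube. Lemma 3.3 is what excludes this behavior for almost every $w$.

We now show that $\kappa$ is optimal. The construction uses nested cubes, as do the classical counterexamples to Sard's theorem [14,15]. Here it must also preserve convexity and work for an open set of perturbations.

**Lemma 3.4** *Put $\nu=n-1$ if $s\ge1$ and $\nu=n+1$ if $s<1$. Let $m$ be an integer with $\alpha:=m-\nu s/2>0$, and let $0<\varepsilon\le1$. There is a function $h:\mathbb R^m\times\mathbb R^{n-1}\to\mathbb R$ with the following properties.*

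1. *The functions $h$, $\nabla_vh$ and $\nabla_v^2h$ are continuous and bounded by $\varepsilon$. Also, $h(0,\cdot)=0$ and $[h(\cdot,v)]_s\le\varepsilon$ for all $v$.*
2. *For all $\ell,r>0$ there is $\eta>0$ with the following property. Let $v,b:[0,r]^m\to\mathbb R^{n-1}$ and $b_0:[0,r]^m\to\mathbb R$ be $\ell$-Lipschitz, with $\|b(0)\|\le\eta$ and $|b_0(0)|\le\eta$. Then the set of $t\in[0,r]^m$ satisfying*

$$\nabla_vh(t,v(t))=b(t)\qquad\text{and, if }s<1,\qquad h(t,v(t))=b_0(t)\tag{6}$$

*has Hausdorff dimension at least $\alpha$.*

*Proof* Put

$$\delta_j=1/j!,\quad\rho_j=\delta_j^{s/2},\quad A_j=j^{-2}\rho_j,\quad B_j=j^{-2}\rho_j^2,\quad M_j=\lceil16nj^{s/2}\rceil.$$

*Construction.* A cube of level $j$ is a closed cube of the grid $\delta_j\mathbb Z^m$. Each cube of level $j-1$ has $j^m$ children, with positions in $\{0,\dots,j-1\}^m$. Mark those whose position has only even coordinates between $2$ and $j-2$. There are $(\lfloor j/2\rfloor-1)^m$ of them, and their open concentric doubles are disjoint and lie in the parent. For each marked $Q$, let $\chi_Q$ be a rescaled copy of a fixed smooth function, equal to $1$ on $Q$ and supported in its open double.

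A *color* of level $j$ is a tuple $(\theta_0,\dots,\theta_{n-1})$. For $i\ge1$, the entry $\theta_i$ is one of $M_j$ equally spaced angles. If $s<1$, then $\theta_0$ is the midpoint of one of $M_j^2$ equal subintervals of $[-n,n]$. If $s\ge1$, then $\theta_0=0$. There are $M_j^\nu$ colors. For all $j$ beyond some $j_0$, we can therefore color the marked cubes so that each color occurs at least $G_j$ times in every parent. Here $G_j$ is a positive integer with $G_j\ge cj^\alpha$, for a constant $c>0$.

Associate with a color $\theta$ the function

$$g_{j,\theta}(v)=B_j\Big(\theta_0+\sum_{i=1}^{n-1}\sin(v_i/\rho_j+\theta_i)\Big).$$

Summing over the marked cubes of level $j$, put

$$h_j(t,v)=\sum_Q\chi_Q(t)\,g_{j,\theta(Q)}(v),\qquad h=\sum_{j>j_0}h_j.$$

For $l=0,1,2$, the derivatives of $h_j$ of order $l$ in $v$ are $O(j^{-2}\rho_j^{2-l})$, and those in $t$ are $O(j^{-2}\delta_j^{s-l})$. Thus $[h_j(\cdot,v)]_s=O(j^{-2})$. Moreover, $h_j$ vanishes for $t\in[0,\delta_j]^m$. Property 1 follows on enlarging $j_0$, and the same bounds hold for all partial sums $H_j=\sum_{j_0<i\le j}h_i$.

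*Selection of cubes.* As $j\to\infty$, we have $A_{j+1}/A_j\sim j^{-s/2}$, $B_{j+1}/B_j\sim j^{-s}$ and $\delta_{j-1}=o(A_{j+1})$. If $s<1$, then also $\delta_{j-1}=o(B_{j+1})$. Given $\ell$ and $r$, we can thus choose $J>j_0$ such that $\delta_J\le r$ and, for $j\ge J$,

$$\frac{\pi A_j}{M_j}+2\ell\sqrt m\,\delta_{j-1}\le A_{j+1}\qquad\text{and, if }s<1,\qquad\frac{nB_j}{M_j^2}+2\ell\sqrt m\,\delta_{j-1}\le B_{j+1}.\tag{7}$$

Put $\eta=B_{J+1}/2$. We select cubes of each level $j\ge J$ on which $H_j(t,\cdot)$ does not depend on $t$, and on which

$$\|b(t)-\nabla_vH_j(t,v(t))\|_\infty\le A_{j+1}\quad\text{and, if }s<1,\quad|b_0(t)-H_j(t,v(t))|\le B_{j+1}.\tag{8}$$

At level $J$ we select $[0,\delta_J]^m$. There $H_J=0$, and (8) follows from (7) and the choice of $\eta$.

Let $P$ be a selected cube of level $j-1$, and fix $t_P\in P$. We have $\partial_ig_{j,\theta}(v)=A_j\cos(v_i/\rho_j+\theta_i)$. By (8) for $P$, we can choose $\theta_1,\dots,\theta_{n-1}$ so that every component of

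$$b(t)-\nabla_vH_{j-1}(t,v(t))-\nabla g_{j,\theta}(v(t))$$

has absolute value at most $\pi A_j/M_j$ at $t_P$. If $s<1$, we can then choose $\theta_0$ so that

$$b_0(t)-H_{j-1}(t,v(t))-g_{j,\theta}(v(t))$$

has absolute value at most $nB_j/M_j^2$ at $t_P$. Both expressions are $2\ell$-Lipschitz on $P$, because $H_{j-1}(t,\cdot)$ does not depend on $t\in P$. By (7), every marked child of color $\theta$ has the required properties. Select $G_j$ of these children.

*Dimension.* Let $Z$ be the set of points that lie in a selected cube of every level $j\ge J$. Letting $j\to\infty$ in (8) shows that (6) holds on $Z$. Distribute a unit mass equally among the selected children at each step. A selected cube of level $j$ receives mass $\prod_{i=J+1}^jG_i^{-1}\le C^j\delta_j^\alpha$.

A set $U$ with $\delta_{j+1}\le\operatorname{diam}U<\delta_j$ meets at most $2^m$ cubes of level $j$. For every $0<\alpha'<\alpha$, its mass is therefore at most

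$$2^mC^j(j+1)^\alpha\delta_{j+1}^\alpha\le C_{\alpha'}(\operatorname{diam}U)^{\alpha'}.$$

The mass distribution principle gives $\dim_HZ\ge\alpha$. □

**Theorem 3.2** *Let $E\subset\mathbb R^n$ be a nonempty $C^1$ submanifold of dimension $k>\kappa$, and let $\varepsilon>0$. There is an $s$-smooth mapping $K$, with global constant $L\le\varepsilon$, whose values are convex bodies within Hausdorff distance $\varepsilon$ of a fixed unit ball, and which has the following property. For $f=0$ and every locally Lipschitz $F:\mathbb R^n\to\mathbb R^n$, there is a nonempty open set of pairs $(a,q)$ on which*

$$\dim_H\big(S(a,q)\cap E\big)\ge k-\kappa.$$

*Proof* Choose orthonormal coordinates such that $0\in E$ and the tangent space there is spanned by $e_1,\dots,e_{k-1},e_n$. Then $(x_1,\dots,x_{k-1},x_n)$ are $C^1$ coordinates on $E$ near $0$. Define the linear mapping

$$t(x)=\begin{cases}(x_1,\dots,x_{k-1},x_n),&s<1,\\(x_1,\dots,x_{k-1}),&s\ge1,\end{cases}$$

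and let $m$ be the number of its components. In both cases $m-\nu s/2=k-\kappa$. Take $h$ from Lemma 3.4.

In this proof, a prime denotes the first $n-1$ coordinates. Fix a smooth function $\psi:\mathbb R^n\setminus\{0\}\to[0,1]$, homogeneous of degree zero, equal to $1$ where $\|p'\|\le p_n$ and to $0$ where $\|p'\|\ge2p_n$. Put $\sigma(x,0)=0$ and

$$\sigma(x,p)=\|p\|+\psi(p)\,p_n\,h\big(t(x),p'/p_n\big),\tag{9}$$

where the second term is zero if $\psi(p)=0$.

Both terms are positively homogeneous of degree one in $p$, so their Hessians annihilate $p$. For $\|p\|=1$, the first Hessian is the identity on $p^\perp$, while the second has norm at most $C_n\varepsilon$. We may assume that $C_n\varepsilon<1$ and $\varepsilon<1$. Then $\sigma(x,\cdot)$ is convex, and it is the support function of a convex body $K(x)$. The stated bounds on $K$ follow from property 1 of $h$.

Let $p=q-F(x)$, assume $\|p'\|<p_n$, and put $v=p'/p_n$. The point $x$ lies in $S(a,q)$ if and only if $p\in N_{K(x)}(x-a)$, that is,

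$$x-a=\nabla_p\sigma(x,p).\tag{10}$$

Take the first $n-1$ coordinates of (10) and its inner product with $p$. By Euler's identity, (10) is equivalent to the two equations

$$\nabla_vh(t(x),v)=x'-a'-\frac{v}{\sqrt{1+\|v\|^2}},\tag{11}$$

$$h(t(x),v)=\langle v,x'-a'\rangle+x_n-a_n-\sqrt{1+\|v\|^2}.\tag{12}$$

We work with $x\in E$ near $0$ and $(a,q)$ near $(a_0,q_0)=(-e_n,F(0)+e_n)$. There $\|p'\|<p_n$. The vector $v$ and the right-hand sides of (11) and (12) are Lipschitz in $x$, uniformly in $(a,q)$. They vanish at $(x,a,q)=(0,a_0,q_0)$.

If $s<1$, regard these three quantities as functions $v,b,b_0$ of $t$. For $(a,q)$ near $(a_0,q_0)$, Lemma 3.4 gives a set of parameters $t$ of dimension at least $k-\kappa$ on which (11) and (12) hold.

If $s\ge1$, write (12) as

$$x_n=a_n+\sqrt{1+\|v\|^2}+h(t,v)-\langle v,x'-a'\rangle.$$

The right-hand side and its gradient with respect to $(v,x')$ are continuous and vanish at the base point. In the coordinates $(t,x_n)$ on $E$, the right-hand side is therefore $\frac12$-Lipschitz in $x_n$ near that point. It is also Lipschitz in $t$, since $s\ge1$.

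By the contraction principle, (12) has a solution $x_n(t)$ on a fixed neighborhood of $t=0$. This solution is Lipschitz uniformly in $(a,q)$, and $x_n(0)\to0$ as $(a,q)\to(a_0,q_0)$. Substitute it into (11) and apply Lemma 3.4 with $b_0=0$.

In both cases, the image of $S(a,q)\cap E$ under $x\mapsto t(x)$ has dimension at least $k-\kappa$. A linear mapping does not increase Hausdorff dimension, so the theorem follows. □

**Remark 3.2** Take $E=\mathbb R^n$ and $s=1$. For locally Lipschitz $K$ and single-valued locally Lipschitz $F$, almost every solution set has zero $\frac{n-1}2$-dimensional measure. For the mapping $K$ of Theorem 3.2, its dimension equals $\frac{n-1}2$ for a set of perturbations of positive measure. This happens even with $F(x)=x$, $f=0$ and an arbitrarily small Lipschitz constant of $K$.

## 4 Applications

We now return to the degree and the index of [3]. Put

$$s_2=\frac23,\qquad s_n=2-\frac2{n-1}\quad(n\ge3).$$

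A direct computation shows that $\kappa\ge n-1$ if and only if $s\ge s_n$.

**Theorem 4.1** *Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set whose boundary is a $C^2$ hypersurface. The following statements are equivalent:*

1. *$s\ge s_n$.*
2. *For every convex $f$, every $s$-smooth $K$ and every locally Lipschitz $F:\mathbb R^n\to\mathbb R^n$, the degree of $\mathrm P(a,q)$ on $\Omega$ is defined for almost every $(a,q)$.*
3. *For $f=0$, $F(x)=x$ and every $s$-smooth $K$, that degree is defined for a dense set of $(a,q)$.*

*In particular, for locally Lipschitz constraint mappings these statements hold exactly when $n\le3$.*

*Proof* If $s\ge s_n$, apply Theorem 3.1 with $E=\partial\Omega$ and $k=n-1$. Thus statement 1 implies statement 2, which implies statement 3. If $s<s_n$, Theorem 3.2 gives a mapping $K$ for which $S(a,q)$ meets $\partial\Omega$ for a nonempty open set of $(a,q)$. Hence statement 3 fails. □

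Next we consider stability. Call a solution $x^*$ of a GMQVI with data $(F,f,K)$ and single-valued $F$ *stable* if the following holds. Let $F_j$ be continuous mappings, and let $K_j$ be continuous mappings with nonempty, closed and convex values. Suppose that $F_j(z_j)\to F(z)$ and $K_j(z_j)\to K(z)$ whenever $z_j\to z$. Then, for large $j$, the problems with data $(F_j,f,K_j)$ have solutions $x_j$ with $x_j\to x^*$.

Theorem 4.2 of [3] establishes persistence for isolated solutions of nonzero index. From the threshold $s_n$ on, stable solutions can be found without assuming isolation.

**Theorem 4.2** *Let $s\ge s_n$, let $f$ be convex, let $K$ be $s$-smooth, and let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. For almost every $(a,q)$, every bounded open set on which the degree of $\mathrm P(a,q)$ is defined and nonzero contains a stable solution of $\mathrm P(a,q)$.*

*Proof* Let $E$ be the union of the hyperplanes $x_i=c$, where $1\le i\le n$ and $c$ is a dyadic rational. By Theorem 3.1, $S(a,q)\cap E=\emptyset$ for almost every $(a,q)$. Fix such a pair. The degree is then defined on every open dyadic cube.

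Suppose that the degree on $\Omega$ is defined and nonzero. The set $S(a,q)\cap\Omega$ is compact, so it is covered by finitely many disjoint open dyadic cubes with closures in $\Omega$. By additivity, one of them has nonzero degree. Repeated subdivision gives nested cubes $Q_i$ of nonzero degree whose closures shrink to a point $x^*\in\Omega$. Since $S(a,q)$ is closed and meets each $Q_i$, the point $x^*$ is a solution.

For approximating data as above, the natural maps converge uniformly on compact sets, by Lemma 2.1. For each fixed $i$, the approximating problems thus eventually have nonzero degree on $Q_i$, and hence a solution in $Q_i$. This proves that $x^*$ is stable. □

The last example shows that, for every $s<2$, isolated solutions of nonzero index can be absent for a whole open set of perturbations.

**Example 4.1** With the sequences of Lemma 3.4, let $t(x)=x_1$ and

$$h(t,v)=\sum_{j>j_0}B_j\sin\big(v_1/\rho_j+2\pi t/\delta_j\big).$$

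The terms satisfy the same derivative bounds as before. For large $j_0$, formula (9) therefore defines an $s$-smooth mapping $K$ with uniformly bounded values. Take $F=0$ and $f=0$, and fix any $(a,q)$ with $\|(q_1,\dots,q_{n-1})\|<q_n$. The natural map of $\mathrm P(a,q)$ differs from the identity by a bounded mapping, so the degree on a large ball is $1$. We show that **every isolated solution has index $0$**.

The right-hand side of (10) is now a continuous function of $x_1$ alone. Hence $x\mapsto x_1$ is a homeomorphism from $S(a,q)$ onto the zero set of

$$g(t)=t-a_1-\frac{q_1}{\|q\|}-\sum_{j>j_0}A_j\cos\Big(\frac{q_1}{q_n\rho_j}+\frac{2\pi t}{\delta_j}\Big).$$

The ratios of consecutive terms of the sequence $A_j/\delta_j$ tend to infinity, and $A_{j+1}/A_j\to0$. Thus

$$\delta_j\Big(1+\sum_{j_0<i<j}A_i/\delta_i\Big)=o(A_j),\qquad\sum_{i>j}A_i=o(A_j).$$

It follows that $g$ oscillates by at least $(2-o(1))A_j$ on every interval of length $\delta_j$. On the other hand, the terms with $i\ge j$ have period $\delta_j$, so $g(t+\delta_j)-g(t)=o(A_j)$ uniformly in $t$.

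Suppose that $g$ changes sign at an isolated zero $t_0$. For large $j$ and $t\in\,]t_0-\delta_j,t_0[$, the values $g(t)$ and $g(t+\delta_j)$ have opposite signs. Then $|g|=o(A_j)$ on this interval, which contradicts the oscillation bound.

Thus $g$ has the same sign on both sides of each isolated zero. An arbitrarily small change of $a_1$ removes all nearby solutions, so the index is $0$. In particular, $S(a,q)$ is infinite, since otherwise the indices would add up to $1$. If $s\ge s_n$, Theorem 4.2 nevertheless provides a stable solution for almost every such $(a,q)$, and that solution is necessarily not isolated.
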